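# Almost Linear Size Formulations for Distributionally Robust Second Order Dominance Constraints with Independent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zhang [12] approximate second order dominance constraints under moment ambiguity by discretizing the random vector in the Kantorovich metric, at a cost exponential in its dimension $m$. We remove this exponential growth when the outcome and the benchmark are linear in $m$ independent factors. Each factor may have an arbitrary ambiguity set with bounded means and variances. We construct a linear program of size $m^{1+o(1)}\exp(O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon)))$ which reproduces the worst-case violation of dominance for all decisions simultaneously. The error is at most $\epsilon$ times the sum of the worst-case standard deviations of the outcome and the benchmark. The power $\epsilon^{-1/2}$ is optimal. We prove this unconditionally for linear formulations when the number of moment conditions is unrestricted, and under the exponential time hypothesis for arbitrary algorithms when every factor takes a bounded number of values.

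**Key words.** Second order dominance, moment ambiguity, independent factors, convex order, extended formulation

## 1 Introduction

We study the portfolio form of a stochastic program with a distributionally robust second order dominance constraint:

$$\begin{array}{ll}\min\limits_{x\in X}& f(x)\\ \text{s.t.}& v(x)\le\tau,\end{array}\tag{1.1}$$

where

$$v(x):=\sup_{P\in\mathcal P}\ \sup_{t\in\mathbb R}\ \mathbb E_P\big[(t-x^T\xi)_+-(t-y^T\xi)_+\big].\tag{1.2}$$

Here $X\subset\mathbb R^m$ is convex and compact, $f$ is convex and continuous, $y\in\mathbb R^m$ is a benchmark, $\tau\ge0$ is a tolerance, and $\mathcal P$ is a set of distributions of $\xi$. The function $v$ is convex. The inequality $v(x)\le0$ says that $x^T\xi$ dominates $y^T\xi$ in second order under every $P\in\mathcal P$.

Dominance constraints and their robust version are due to Dentcheva and Ruszczyński [6, 7]. Guo, Xu and Zhang [12] define $\mathcal P$ by moment conditions on a compact set, replace that set by finitely many scenarios, and prove convergence. Accuracy $\epsilon$ in their Kantorovich metric takes of order $\epsilon^{-m}$ scenarios, and they leave unbounded supports open. Mei, Liu and Chen [19] and Peng and Delage [25] develop approximations for Wasserstein balls.

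In factor models one usually assumes more than moment information, namely that the factors are independent. This leads to

$$\mathcal P=\{P_1\otimes\cdots\otimes P_m:\ P_j\in\mathcal P_j\},\tag{1.3}$$

where typically $\mathcal P_j=\{P_j:\mathbb E_{P_j}[\varphi_j(\xi_j)]\le0\}$. Correlated assets driven by independent factors are covered by a linear substitution for $x$, and constants by a deterministic factor. We need only the following condition.

**Assumption 1.1** *The set $\mathcal P$ has the form (1.3). Each $\mathcal P_j$ is a nonempty set of distributions on $\mathbb R$ whose means are bounded and whose variances are at most $\sigma_j^2$.*

We measure errors in terms of

$$s(x):=\Big(\sum_{j=1}^m\sigma_j^2x_j^2\Big)^{1/2}.$$

For the smallest choice of the $\sigma_j$, this is the worst-case standard deviation of $x^T\xi$. An error of $\epsilon s(x)$ therefore remains informative however diversified $x$ is.

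The set (1.3) is not convex, so the duality argument of [12] does not apply to it. For a constant benchmark, evaluating $v$ is an instance of Hoeffding's extremal problem for independent random variables [14]. The reductions in [14] and in Owhadi et al. [22] leave a nonconvex problem whose dimension grows with $m$. Exact evaluation is #P-hard already for fair coins; see Gopalan, Nisan and Roughgarden [11]. The Bernstein approximation of Nemirovski and Shapiro [20] is tractable, but its accuracy cannot be prescribed. Postek et al. [26] treat special sets $\mathcal P_j$ which have a single worst-case distribution. General moment sets have none, and in (1.2) the choice of $P$ also changes the benchmark.

The closest techniques are the sparse covers of Daskalakis and Papadimitriou [5] and the Poisson approximation of Li and Yuan [17]. They optimize over sums of independent variables with fixed coefficients by dynamic programming on approximate distributions. Applied to (1.2), their states would depend on $x$, so they do not yield a convex formulation. We discretize the distributions of dual multipliers instead. The main contributions are as follows.

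- Under Assumption 1.1, we construct a linear program which approximates $v(x)$ within $\epsilon(s(x)+s(y))$ for all $x$. Its size is $m^{1+o(1)}\exp(O(\epsilon^{-1/2}\log^{5/2}(1/\epsilon)))$ (Theorem 3.1). When $y\in X$ and $\tau>0$, it gives feasible, nearly optimal solutions of (1.1) (Theorem 3.2).
- We show that the power $\epsilon^{-1/2}$ cannot be lowered for general moment sets. Under the exponential time hypothesis, no algorithm improves on it even for factors with a bounded number of values (Theorem 4.1).

To our knowledge, no formulation of arbitrary accuracy and size polynomial in $m$ has been published for (1.2) with general sets (1.3). Our constants are large, so the results concern complexity and are not a proposal for direct implementation.

Throughout, $C$ and $C_i$ denote positive absolute constants, and $C$ may change from line to line. We write $\|\cdot\|_p$ for the $L^p$ norm of a function or random variable, and $\|\cdot\|$ for $\|\cdot\|_2$. Inequalities between vectors are coordinatewise.

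## 2 Discrete approximation of distributions on the line

Let $\mathcal M$ be the cone of nondecreasing functions in $L^2(0,1)$ with integral zero. We identify a centered distribution of finite variance with its quantile function in $\mathcal M$. For $a,b\in\mathcal M$, put $\langle a,b\rangle:=\int_0^1ab$, and let $a\oplus b$ denote the distribution of the independent sum. In the notation below, a centered random variable may stand for its distribution.

The rearrangement inequality gives $\mathbb E[AB]\le\langle A,B\rangle$. Conversely, let $B$ have distribution $b$. With the help of an independent uniform variable we can write $B=b(V)$ with $V$ uniform. We call $A=a(V)$ a *comonotone copy* of $a$ along $B$. It satisfies $\mathbb E[AB]=\langle a,b\rangle$, and $A+B$ has quantile function $a+b$.

For $A$ with distribution $a\in\mathcal M$, define

$$\pi_a(t):=\mathbb E(t-A)_+-t_+,\qquad \Lambda_a(\alpha):=\int_\alpha^1a=\langle a,\chi_\alpha\rangle,$$

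where $\chi_\alpha:=\mathbf 1_{(\alpha,1)}-(1-\alpha)$. On each half-line, $\pi_a$ is convex and decreases to zero as $|t|$ grows. Hence $\pi_{\kappa a}\ge\kappa\pi_a$ for $\kappa\ge1$. For $\psi$ with bounded continuous second derivative, Taylor's formula gives

$$\mathbb E\psi(A)-\psi(0)=\int\psi''\pi_a,\qquad\text{in particular}\qquad \|a\|^2=2\int\pi_a.\tag{2.4}$$

The expected shortfall function and the integrated quantile function are convex conjugates [21]. Thus $\Lambda_a(\alpha)=\inf_t\{\pi_a(t)+t_+-\alpha t\}$ and, with $\mu=\mathbb E_P\xi$,

$$v(x)=\sup_{P\in\mathcal P}\max_{\alpha\in[0,1]}\Big\{\alpha(y-x)^T\mu+\Lambda_{x^T(\xi-\mu)}(\alpha)-\Lambda_{y^T(\xi-\mu)}(\alpha)\Big\}.\tag{2.5}$$

We write $a\preceq b$ for the convex order. It is equivalent to $\pi_a\le\pi_b$, to $\Lambda_a\le\Lambda_b$, and to $\langle a-b,w\rangle\le0$ for all $w\in\mathcal M$. By Strassen's theorem [28], it is also equivalent to the existence of a coupling with $\mathbb E[B\mid A]=A$. It is preserved by $\oplus$. We measure its violation by the deviation

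$$\mathbb D(a,b):=\sup\{\langle a-b,w\rangle:\ w\in\mathcal M,\ \|w\|\le1\},$$

which is the cost of the Wasserstein projection studied in [1]. The deviation is positively homogeneous, satisfies the triangle inequality, and vanishes exactly when $a\preceq b$. Moreover $\mathbb D(A,B)\le\|A-B\|$ for every coupling.

**Lemma 2.1** *For elements of $\mathcal M$, the following hold.*

*(i) There is $w\in\mathcal M$ with $a\preceq b+w$, $\|w\|=\mathbb D(a,b)$ and $\|w\|_\infty\le\|a\|_\infty+\|b\|_\infty$.*

*(ii) $\mathbb D(a_1\oplus a_2,b_1\oplus b_2)^2\le\mathbb D(a_1,b_1)^2+\mathbb D(a_2,b_2)^2$.*

*(iii) If $\pi_a\le\pi_b+\gamma$ for a constant $\gamma>0$, then $\mathbb D(a,b)\le(2\gamma)^{1/3}\|a\|_4^{2/3}$.*

**Proof.** Part (i). Let $w$ be the $L^2$ projection of $a-b$ onto the cone of nondecreasing functions. This cone contains the constants and is stable under truncation, so $w$ is centered and $\|w\|_\infty\le\|a-b\|_\infty$. The optimality conditions give $\langle a-b-w,u\rangle\le0$ for $u\in\mathcal M$, with equality at $u=w$. The claims follow.

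Part (ii). Take $w_i$ from (i). Let $(B_i,W_i)$, $i=1,2$, be independent comonotone pairs with distributions $b_i,w_i$. Then $a_1\oplus a_2\preceq B_1+B_2+W_1+W_2$, and $\|W_1+W_2\|^2=\|w_1\|^2+\|w_2\|^2$.

Part (iii). The concave function $\min\{\gamma,\Lambda_a\}$ equals $\Lambda_w$ for some $w\in\mathcal M$ with $|w|\le|a|$ and $\|w\|_1\le2\gamma$. Since $\Lambda_a\le\Lambda_b+\gamma$ and $\Lambda_b\ge0$, we have $a\preceq b+w$. Hence $\mathbb D(a,b)\le\|w\|\le\|w\|_1^{1/3}\|w\|_4^{2/3}$. ■

### 2.1 Compatible triples

We call $(z;z_1,z_2)\in\mathcal M^3$ *compatible* if there are random variables $Z,Z_1,Z_2$ with these distributions such that $Z_1,Z_2$ are independent and $\mathbb E[Z\mid Z_i]=Z_i$. For binary $Z$, this is the feasibility notion for independent posterior beliefs in [13]. Here it describes how a multiplier for a sum splits into multipliers for the summands.

**Lemma 2.2** *(i) If $(z;z_1,z_2)$ is compatible, then $\langle a_1,z_1\rangle+\langle a_2,z_2\rangle\le\langle a_1\oplus a_2,z\rangle$ for all $a_1,a_2\in\mathcal M$.*

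*(ii) Let $(\phi;\phi_1,\phi_2)$ be compatible with all entries bounded by $1$ in absolute value, and let $z_1,z_2\in\mathcal M$. There is $z\in\mathcal M$ such that*

$$\mathbb D(z,\phi)^2\le\mathbb D(z_1,\phi_1)^2+\mathbb D(z_2,\phi_2)^2,\qquad\|z\|_\infty\le\|z_1\|_\infty+\|z_2\|_\infty+3,$$

*and $(z';z_1,z_2)$ is compatible whenever $z\preceq z'$.*

**Proof.** Part (i). Take comonotone copies $A_i$ of $a_i$ along $Z_i$, using independent auxiliary variables. Then $A_1,A_2$ are independent and $\mathbb E[A_iZ]=\mathbb E[A_iZ_i]=\langle a_i,z_i\rangle$. Add the two identities and apply the rearrangement inequality.

Part (ii). Let $\Phi,\Phi_1,\Phi_2$ realize the given triple. Lemma 2.1(i) provides $w_i$ with $z_i\preceq\phi_i+w_i$. Take comonotone copies $W_i$ of $w_i$ along $\Phi_i$ as above, and let $z$ be the distribution of $Z:=\Phi+W_1+W_2$. Both bounds follow. The variables $T_i:=\Phi_i+W_i$ are independent and satisfy $\mathbb E[Z\mid T_i]=T_i$.

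By Strassen's theorem, we can generate $Z_i\sim z_i$ from $T_i$ and $Z'\sim z'$ from $Z$, each with fresh randomness, so that $\mathbb E[T_i\mid Z_i]=Z_i$ and $\mathbb E[Z'\mid Z]=Z$. Then $Z_1,Z_2$ are independent and $\mathbb E[Z'\mid Z_i]=\mathbb E[Z\mid Z_i]=\mathbb E[T_i\mid Z_i]=Z_i$. ■

### 2.2 A finite family of distributions

For the construction we assume that $m\ge2$ and that $1/\epsilon\ge10$ is an integer. Put

$$Q:=\frac{\lceil\log_2m\rceil}{\epsilon},\quad R:=\frac2\epsilon,\quad\eta:=\frac{\epsilon}{\lceil\log_2Q\rceil},\quad\delta:=Q^{-30},\quad n:=\delta^{-3},\quad\beta:=\delta^{30}.$$

Let $K:=\lceil C_1\eta^{-1/2}\log Q\rceil$ with $C_1$ sufficiently large. Let $\mathcal N\subset\mathcal M$ consist of the distributions for which the graph of $t\mapsto\mathbb E(t-A)_+$ is a polygonal line with at most $K$ vertices, all lying in $(\beta\mathbb Z\cap[-\delta^{-4},\delta^{-4}])^2$. Then $0\in\mathcal N$ and $|\mathcal N|\le Q^{CK}$.

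The next lemma combines dual quantization [23] with the square root rate for approximating convex functions [4].

**Lemma 2.3** *For every $a\in\mathcal M$ with $r:=\lceil\|a\|_\infty\rceil\le\delta^{-4}$, there is $\hat a\in\mathcal N$ with $\|\hat a\|_\infty\le r$ and*

$$\pi_a\le\pi_{\hat a}\le(1+\eta)\pi_a+2\beta.\tag{2.6}$$

*Consequently, for all $b\in\mathcal M$,*

$$\mathbb D(\hat a,b)\le(1+\eta)\mathbb D(a,b)+\eta\|b\|+\delta^7.\tag{2.7}$$

**Proof.** Set $\hat0=0$ and assume $r\ge1$. We choose knots in $[0,r]$ for $\pi=\pi_a$, and treat $[-r,0]$ symmetrically. Where $\pi\ge\beta$, we have $\pi\le r$ and, by convexity, $\beta/r\le|\pi'|\le1$. Place knots at $0$, at $r$, at the end of this region, and inside it wherever $\pi$ or $|\pi'|$ passes a power of $1+\sqrt\eta$. This gives $O(\eta^{-1/2}\log Q)$ knots. Between consecutive knots $t_1<t_2$ of the region, the chord exceeds $\pi$ by at most

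$$(t_2-t_1)\big(|\pi'(t_1+)|-|\pi'(t_2-)|\big)\le\sqrt\eta\,\big(\pi(t_1)-\pi(t_2)\big)\le\eta\,\pi(t_2).$$

Outside the region the chord is at most $\beta$.

Replace each knot by its nearest points of $\beta\mathbb Z$ from below and above. Each new interval lies in an old one or has length $\beta$, so the chords remain below $(1+\eta)\pi+\beta$. At the new knots, round $\pi(t)+t_+$ up to $\beta\mathbb Z$. Take the lower convex envelope of the resulting points, and extend it by $t_+$ outside $[-r,r]$. This function is convex, majorizes $\pi(t)+t_+$, and is the expected shortfall function of some $\hat a\in\mathcal N$ satisfying (2.6).

By (2.6) and Lemma 2.1(iii), $\mathbb D(\hat a,(1+\eta)a)\le(4\beta)^{1/3}\delta^{-8/3}\le\delta^7$. The triangle inequality gives (2.7). ■

### 2.3 Sums of light variables

Applying Lemma 2.3 after every addition would accumulate too much error. We therefore describe most summands by generalized moments, which are additive. Call $g\in\mathcal M$ *light* if $\|g\|_\infty\le R$ and $\|g\|_1\le\delta$.

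**Lemma 2.4** *Let $(g_j)$ and $(g_i')$ be finite families in $\mathcal M$. Suppose that every $g_j$ is light, $\|g_i'\|_1\le2\delta$ and $\sum_i\|g_i'\|^2\le4$. Put $\Pi:=\sum_j\pi_{g_j}$ and $\Pi':=\sum_i\pi_{g_i'}$. If*

$$\Pi(t)\le\Pi'(t)+\delta^2\ \text{ for }|t|\ge\delta,\qquad\int_{-\delta}^{\delta}(\Pi-\Pi')\le3\delta,$$

*then $\mathbb D(\bigoplus_jg_j,\bigoplus_ig_i')\le CQ^{-3}$.*

**Proof.** Since $\Pi$ vanishes outside $[-R,R]$, (2.4) gives $\sum_j\|g_j\|^2\le5$. Fix $t_0$ and put $h:=\delta^{1/3}$. Let $\psi(u):=\mathbb E(t_0-u+hT)_+$, where $T$ has the triangular density on $[-1,1]$. Then $|\psi(u)-(t_0-u)_+|\le h$, $0\le\psi''\le h^{-1}$, and $\psi''$ has Lipschitz constant $h^{-2}$.

We use a Lindeberg interpolation. Let $S_\lambda$ be an independent sum in which each $g_j$ is included with probability $\lambda$ and each $g_i'$ with probability $1-\lambda$. By (2.4),

$$\frac{d}{d\lambda}\mathbb E\psi(S_\lambda)=\sum_j\int\rho_j\pi_{g_j}-\sum_i\int\rho_i'\pi_{g_i'}.$$

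Here $\rho_j$ and $\rho'_i$ are obtained from $\rho(t):=\mathbb E\psi''(S_\lambda+t)$ by omitting the corresponding summand. They differ from $\rho$ by at most $2\delta h^{-2}$, so the derivative is at most $\int\rho(\Pi-\Pi')+C\delta h^{-2}$.

The part of this integral over $|t|\ge\delta$ is at most $2R\delta^2/h$. The remaining part is at most $3\delta\rho(0)+\delta h^{-2}\int(\Pi+\Pi')$. Hence the derivative is at most $Ch$, and

$$\pi_{\oplus g_j}\le\pi_{\oplus g_i'}+CQ^{-10}.$$

Finally $\|\bigoplus_jg_j\|_4^4\le5R^2+75\le CQ^2$, and Lemma 2.1(iii) applies. ■

A *reference distribution* is a $c\in\mathcal N$ with $\|c\|_\infty\le R$ and $n\|c\|^2\le2$. Such a $c$ is light. Let $\Gamma(c)$ consist of $\pm\delta$ and the atoms of $c$ outside $[-\delta,\delta]$. Define the moment vector

$$M_c(g):=\Big(\int_{-\delta}^{\delta}\pi_g,\ \big(\pi_g(t)\big)_{t\in\Gamma(c)}\Big),$$

which has at most $K+3$ coordinates. We write $c^{\oplus n}$ for the sum of $n$ independent copies of $c$.

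**Lemma 2.5** *Let $(g_j)$ be a finite family of light distributions and $g:=\bigoplus_jg_j$.*

*(i) If $c$ is a reference distribution and $\sum_jM_c(g_j)\le nM_c(c)+\delta^2$, then $\mathbb D(g,c^{\oplus n})\le CQ^{-3}$.*

*(ii) If $\|g\|\le1$, there is a reference distribution $c$ with $\sum_jM_c(g_j)\le nM_c(c)$ and $\mathbb D(c^{\oplus n},g)\le\eta\|g\|+CQ^{-3}$.*

**Proof.** Put $\Pi:=\sum_j\pi_{g_j}$.

Part (i). On each half-line, $\pi_c$ is affine between consecutive points of $\Gamma(c)$ and vanishes from the last one on, while $\Pi$ is convex and monotone. Hence $\Pi\le n\pi_c+\delta^2$ for all $|t|\ge\delta$. Apply Lemma 2.4.

Part (ii). Let $\nu$ be the sum of the probability measures $g_j$, and put $\nu_i:=\int_{|u|\le\delta}u^i\,\nu(du)$ for $i=1,2$. Since $\nu$ is centered, $|\nu_1|\le1/\delta$. Keep $\nu$ outside $[-\delta,\delta]$. Replace its inner part by masses $\nu_2/(2\delta^2)$ at each of $\pm\delta$ and $n/2$ at $2\nu_1/n$. The total mass is now at most $\delta^{-2}+n/2\le n$. Add mass at zero to make it $n$, and divide by $n$.

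The resulting distribution $c_0$ is centered and bounded by $R$. It satisfies $n\pi_{c_0}=\Pi$ for $|t|\ge\delta$. By (2.4),

$$\int_{-\delta}^{\delta}(n\pi_{c_0}-\Pi)=\nu_1^2/n\in[0,\delta].$$

Take $c:=\hat c_0$. By (2.6), the moment inequality holds and $n\|c\|^2\le(1+\eta)(1+2\delta)+8Rn\beta\le2$. Also by (2.6), Lemma 2.4 applies with $n$ copies of $c$ as the first family and $((1+\eta)g_j)$ as the second. Thus $\mathbb D(c^{\oplus n},(1+\eta)g)\le CQ^{-3}$, which completes the proof. ■

## 3 Linear formulation and stability analysis

A *linear formulation* of a function $\tilde v$ is a finite system of linear inequalities in $(x,r,h)$ whose projection onto $(x,r)$ is $\{(x,r):r\ge\tilde v(x)\}$. Its *size* is the number of inequalities.

**Theorem 3.1** *Let Assumption 1.1 hold, and let $m\ge2$, $y\in\mathbb R^m$ and $\epsilon\in(0,1/2]$. There is a function $v_\epsilon$ with the following properties.*

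*(i) For every $x\in\mathbb R^m$,*

$$|v_\epsilon(x)-v(x)|\le\epsilon\,\big(s(x)+s(y)\big).\tag{3.8}$$

*(ii) The function $v_\epsilon$ has a linear formulation with at most three variables per inequality and size at most*

$$N(m,\epsilon):=m\exp\Big(C\epsilon^{-1/2}\log^{5/2}\big(\epsilon^{-1}\log_2m\big)\Big).$$

*(iii) Suppose that each $\mathcal P_j$ is the convex hull of a given finite list of finitely supported distributions, and that all data are rational. Then the formulation can be computed deterministically in time polynomial in $N(m,\epsilon)$ and the input length.*

Considering the cases $\log_2m\le1/\epsilon$ and $\log_2m>1/\epsilon$ separately gives

$$N(m,\epsilon)\le m^{1+o(1)}\exp\big(C\epsilon^{-1/2}\log^{5/2}(1/\epsilon)\big),$$

where $o(1)\to0$ as $m\to\infty$, uniformly in $\epsilon$.

The idea of the proof is as follows. The second term in (2.5) is the maximum of $\mathbb E[x^T\xi\,\Phi]$ over multipliers $\Phi$ with distribution $\chi_\alpha$. This expectation is linear in $x$ and depends on $\Phi$ only through the functions $\mathbb E[\Phi\mid\xi_j]$. Whether given functions arise approximately from such a $\Phi$ does not depend on $x$, and we certify it on a binary tree with few labels.

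### 3.1 Trees and summaries

Let $p_1$ be one of the first $Q^2$ primes and $p_2$ one of the first $\delta^{-5}$ primes. Then $p_1\le Q^4$ and $p_2\le\delta^{-10}$. As in [10], we use the fact that a difference of two distinct indices has at most $\log_2m$ prime divisors.

Put $d_i:=\lceil\log_2p_i\rceil$. We build a binary tree of index sets with root $\{1,\dots,m\}$. The first $d_1$ levels split according to the binary digits of $j\bmod p_1$, and the next $d_2$ levels according to those of $j\bmod p_2$. An empty set at depth $d_1+d_2$ receives a dummy factor equal to zero. Below that depth, sets are halved until singletons remain. We denote the children of a node $I$ by $I'$ and $I''$.

The nodes at depth $d_1$ are called *blocks*. There are at most $2Q^4$ blocks and at most $\delta^{-11}$ nodes at depth $d_1+d_2$. The height of the tree is less than $1/\delta$.

We will repeatedly use one estimate. Suppose that on consecutive levels of depth at most $d_1+d_2$, numbers $e_I\ge0$ satisfy

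$$e_I\le(1+\eta)\big(e_{I'}^2+e_{I''}^2\big)^{1/2}+\eta r_I+\delta^7,\tag{3.9}$$

where $\sum_Ir_I^2\le1$ on each level. If the Euclidean norm of $(e_I)$ on one level is $E$, then on the level above it is at most $(1+\eta)E+2\eta$. Since $\eta(d_1+d_2)\le C\epsilon$, it follows that

$$E_{\rm highest}\le C\,(E_{\rm lowest}+\epsilon).\tag{3.10}$$

Let $\mathcal W$ consist of zero and the numbers $\beta(1+\beta)^i/m\le2/\delta$, $i=0,1,\dots$. Then $|\mathcal W|\le Q^C$. A *summary* is a triple $(c,a,w)$, where $c$ is a reference distribution, $a\in\mathcal N$, and $w$ is a vector over $\mathcal W$ of the same length as $M_c$. There are at most $Q^{CK}$ summaries. We use three relations.

- A distribution $g\in\mathcal M$ *fits* $(c,a,w)$ if either $g\preceq a$, or $g$ is light and $M_c(g)\le w$.
- Summaries $(c,a',w')$ and $(c,a'',w'')$ *merge into* $(c,a,w)$ if $a'\oplus a''\preceq a$ and $w'+w''\le w$.
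- A summary $(c,a,w)$ *yields* $z\in\mathcal N$ if $w\le nM_c(c)+\delta^2$ and $a\oplus c^{\oplus n}\preceq z$.

An *encoding* of a family $(g_j)$ assigns a summary to every node at or below a block, and a distribution $z_B\in\mathcal N$ to every block $B$. Each $g_j$ must fit the summary of its leaf, the summaries of two children must merge into that of their parent, and the summary of $B$ must yield $z_B$. Write $g_I:=\bigoplus_{j\in I}g_j$.

**Proposition 3.1** *(i) Every encoding satisfies $\sum_B\mathbb D(g_B,z_B)^2\le C\epsilon^2$.*

*(ii) Suppose that $\|g_j\|_\infty\le R$, that $\sum_j\|g_j\|^2\le1$, and that the indices of the non-light $g_j$ are distinct modulo $p_2$. Then there is an encoding with $\sum_B\mathbb D(z_B,g_B)^2\le C\epsilon^2$ and $\|z_B\|_\infty\le2Rn$.*

**Proof.** Part (i). Let $(c,a,w)$ be the summary of $B$. Divide its leaves into two groups according to the alternative by which they fit. By induction, the independent sum of the first group is $\preceq a$, and the moment vectors of the second group add up to at most $w$. Lemmas 2.5(i) and 2.1(ii) give $\mathbb D(g_B,z_B)\le CQ^{-3}$. Sum the squares over the blocks and use $Q\ge1/\epsilon$.

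Part (ii). In each block, choose $c$ by applying Lemma 2.5(ii) to its light members. Let $w$ be $M_c(g_j)$ rounded up to $\mathcal W$ at a light leaf, and zero at any other leaf. At an inner node, add the vectors of the children and round up. The exact totals are at most $1/\delta$, because $\pi_g(t)\le\|g\|^2/(4|t|)$ and (2.4) holds. At the block we obtain

$$w\le(1+\beta)^{1/\delta}\Big(\sum_{j\text{ light}}M_c(g_j)+\beta\Big)\le\sum_{j\text{ light}}M_c(g_j)+\delta^2\le nM_c(c)+\delta^2.$$

Let $\tilde g_I$ be the independent sum of the non-light members of $I$. At depths $d_1+d_2$ and greater it has at most one term, and we let $a_I$ be its rounding from Lemma 2.3. The merging condition holds at these nodes because $\hat0=0$. At smaller depths, let $a_I$ be the rounding of $a_{I'}\oplus a_{I''}$. There are at most $\delta^{-2}$ non-light indices, so $\|a_I\|_\infty\le R\delta^{-2}$.

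By Lemma 2.1(ii) and (2.7), the numbers $e_I=\mathbb D(a_I,\tilde g_I)$ satisfy (3.9) with $r_I=\|\tilde g_I\|$. Their Euclidean norm at depth $d_1+d_2$ is at most $2\eta$. Hence $\sum_Be_B^2\le C\epsilon^2$.

Finally, let $z_B$ be the rounding of $a_B\oplus c^{\oplus n}$. Then $\|z_B\|_\infty\le2Rn$ and

$$\mathbb D(z_B,g_B)\le C\big(e_B+\eta\|g_B\|+Q^{-3}\big).$$

Summing the squares completes the proof. ■

### 3.2 The linear program

We first normalize the benchmark. Given $P_j\in\mathcal P_j$ with mean $\mu_j$, clip $y_j(\xi_j-\mu_j)/s(y)$ to $[-1/\epsilon,1/\epsilon]$ and subtract the mean. Call the result $Y_j$, and set $Y_j=0$ if $s(y)=0$. Then $\|Y_j\|_\infty\le R$ and $\sum_j\|Y_j\|^2\le1$. Put $Y:=\sum_jY_j$. Since $(|u|-1/\epsilon)_+\le\epsilon u^2/4$,

$$\big|\Lambda_{y^T(\xi-\mu)}(\alpha)-s(y)\Lambda_Y(\alpha)\big|\le\|y^T(\xi-\mu)-s(y)Y\|_1\le\epsilon s(y).\tag{3.11}$$

Let $U_j$ consist of zero and the numbers $\pm\sigma_j(1-\epsilon)^i$ for $0\le i\le\lceil\epsilon^{-1}\log(m/\epsilon)\rceil$.

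A *certificate* starts with a level $\alpha\in[0,1]\cap\epsilon^2\mathbb Z$ and primes $p_1,p_2$ as above. It labels each node at or below a block with two summaries, and each node $I$ at or above a block with a pair $(z_I,b_I)\in\mathcal N^2$. For each leaf it specifies $P_j\in\mathcal P_j$ and a function $\phi_j(\xi_j)$ which is centered under $P_j$. We require the following.

(a) The coefficient $u_j:=\mathbb E_{P_j}[\xi_j\phi_j]$ belongs to $U_j$.

(b) The first summaries and the $z_B$ encode $(\phi_j)$. The second summaries and the $b_B$ encode $(Y_j)$.

(c) Above the blocks, $(z_I;z_{I'},z_{I''})$ is compatible and $b_{I'}\oplus b_{I''}\preceq b_I$.

(d) The pair $(z,b)$ at the root satisfies $\mathbb D(z,\chi_\alpha)\le C_2\epsilon$, where $C_2$ is fixed in Step 2 below.

The *value* of the certificate is the affine function

$$x\mapsto\sum_j\big[\alpha(y_j-x_j)\mu_j+u_jx_j\big]-s(y)\Lambda_b(\alpha).\tag{3.12}$$

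Let $v_\epsilon$ be the supremum of the values of all certificates.

**Proof of Theorem 3.1.** We prove (3.8) with $C\epsilon$ in place of $\epsilon$. Decreasing $\epsilon$ by a bounded factor then gives the theorem.

*Step 1: the upper estimate.* Take a certificate and let $P=\bigotimes_jP_j$. Put $G_I:=\sum_{j\in I}x_j(\xi_j-\mu_j)$, and let $G$ be this sum at the root. By independence,

$$\sum_{j\in B}u_jx_j=\mathbb E\Big[G_B\sum_{j\in B}\phi_j\Big]\le\langle G_B,z_B\rangle+\|G_B\|\,\mathbb D\Big(\sum_{j\in B}\phi_j,\,z_B\Big).$$

Sum over the blocks. Apply Lemma 2.2(i) up the tree to the first terms, and Proposition 3.1(i) with the Cauchy–Schwarz inequality to the second terms. Together with (d), this gives

$$\sum_ju_jx_j\le\langle G,z\rangle+C\epsilon s(x)\le\Lambda_G(\alpha)+C\epsilon s(x).$$

Proposition 3.1(i), Lemma 2.1(ii) and (c) also give $\mathbb D(Y,b)\le C\epsilon$. Hence $\Lambda_Y(\alpha)\le\Lambda_b(\alpha)+C\epsilon$. By (3.11) and (2.5), the value (3.12) is at most $v(x)+C\epsilon(s(x)+s(y))$.

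*Step 2: the lower estimate.* Fix $x$, $P\in\mathcal P$ and $\alpha\in[0,1]$, and define $G$ as before. Round $\alpha$ to $\epsilon^2\mathbb Z$ in the direction which does not decrease $\alpha(y-x)^T\mu$. Since $|\Lambda_a(\alpha)-\Lambda_a(\alpha')|\le\|a\|\,|\alpha-\alpha'|^{1/2}$, the expression in (2.5) decreases by at most $\epsilon(s(x)+s(y))$.

Let $\Phi$ be a comonotone copy of $\chi_\alpha$ along $G$. Put $\Phi_I:=\mathbb E[\Phi\mid\xi_j,\ j\in I]$ and $\phi_j:=\Phi_{\{j\}}$. These variables are centered and bounded by $1$. For disjoint sets $I$, orthogonality gives $\sum_I\|\Phi_I\|^2\le1$. Moreover,

$$\sum_jx_j\mathbb E[\xi_j\phi_j]=\mathbb E[G\Phi]=\Lambda_G(\alpha).\tag{3.13}$$

We choose $p_1$ so that the multiplier is nearly additive within each block. Let $\mathbb E[\Phi\mid\xi]=\sum_{T\ne\emptyset}H_T$ be the Hoeffding decomposition [9]. Its terms are orthogonal, and $\Phi_I=\sum_{T\subset I}H_T$. A set $T$ with $|T|\ge2$ lies in a single block for at most $\log_2m\le\epsilon^2Q^2$ of the $Q^2$ primes. By averaging, some $p_1$ satisfies

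$$\sum_B\Big\|\Phi_B-\sum_{j\in B}\phi_j\Big\|^2=\sum_B\ \sum_{T\subset B,\ |T|\ge2}\|H_T\|^2\le\epsilon^2.\tag{3.14}$$

There are at most $2\delta^{-2}$ indices for which $\phi_j$ or $Y_j$ is not light. Their differences have at most $2\delta^{-4}\log_2m<\delta^{-5}$ prime divisors in total, so some $p_2$ separates them all. Proposition 3.1(ii) now provides encodings of $(\phi_j)$ and $(Y_j)$. With (3.14) and $Y_I:=\sum_{j\in I}Y_j$, we obtain

$$\sum_B\mathbb D(z_B,\Phi_B)^2\le C\epsilon^2,\qquad\sum_B\mathbb D(b_B,Y_B)^2\le C\epsilon^2.$$

We label the remaining nodes from the blocks upward. Let $b_I$ be the rounding of $b_{I'}\oplus b_{I''}$. The triple $(\Phi_I;\Phi_{I'},\Phi_{I''})$ is compatible. Apply Lemma 2.2(ii) to it and to $z_{I'},z_{I''}$, and let $z_I$ be the rounding of the resulting distribution. All these roundings exist, since by induction the distributions are bounded by $2Q^4(2Rn+3)\le\delta^{-4}$. Condition (c) holds by construction.

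Both $\mathbb D(z_I,\Phi_I)$ and $\mathbb D(b_I,Y_I)$ satisfy (3.9), with $r_I=\|\Phi_I\|$ and $r_I=\|Y_I\|$ respectively. Since $\mathbb E[\Phi\mid\xi]\preceq\chi_\alpha$, (3.10) gives

$$\mathbb D(z,\chi_\alpha)\le C_2\epsilon,\qquad\mathbb D(b,Y)\le C_2\epsilon$$

for an absolute constant $C_2$. Thus (d) holds, and $\Lambda_b(\alpha)\le\Lambda_Y(\alpha)+C_2\epsilon$.

To secure (a), round $\mathbb E[\xi_j\phi_j]$ toward zero to a point of $U_j$ by multiplying $\phi_j$ by a number in $[0,1]$. The new function still fits its summary. Since $|\mathbb E[\xi_j\phi_j]|\le\sigma_j\|\phi_j\|$, the sum in (3.13) changes by at most

$$\sum_j|x_j|\,\epsilon\sigma_j\big(\|\phi_j\|+1/m\big)\le2\epsilon s(x).$$

We have constructed a certificate. By (3.11) and (3.13), its value at $x$ is at least the expression in (2.5) minus $C\epsilon(s(x)+s(y))$. Taking the supremum over $P$ and $\alpha$ proves (i).

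*Step 3: the formulation.* We use the standard passage from a dynamic program to a linear program [18]. For each $(\alpha,p_1,p_2)$, introduce a variable $h_{I,\ell}$ for each node $I$ and each label $\ell$ that can be derived from the leaves below $I$. A block has variables for both kinds of label. Impose

$$\begin{array}{ll}
h_{\{j\},\ell}\ge\alpha(y_j-x_j)\mu+ux_j&\text{if a pair }(P_j,\phi_j)\text{ allowed by }\ell\text{ has }(\mu_j,u_j)=(\mu,u),\\[2pt]
h_{I,\ell}\ge h_{I',\ell'}+h_{I'',\ell''}&\text{if the three labels satisfy the merging rule or (c)},\\[2pt]
h_{B,(z,b)}\ge h_{B,\ell}&\text{if the two summaries in }\ell\text{ yield }z\text{ and }b,\\[2pt]
r\ge h_{{\rm root},(z,b)}-s(y)\Lambda_b(\alpha)&\text{if (d) holds}.
\end{array}$$

For fixed $j$, $\ell$ and $u\in U_j$, the first line is affine in $\mu$. It therefore suffices to keep the infimum and the supremum of the admissible means, which are finite by Assumption 1.1.

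All requirements on a certificate are local. By induction from the leaves, the least feasible $h_{I,\ell}$ is the supremum of the partial sums in (3.12) over valid choices below $I$ with label $\ell$. Hence the least feasible $r$ is $v_\epsilon(x)$.

There are at most $Q^C$ triples $(\alpha,p_1,p_2)$, at most $mQ^C$ nodes in a tree, and at most $Q^{CK}$ inequalities per node. Since $K\log Q\le C\epsilon^{-1/2}\log^{5/2}Q$, this proves (ii).

*Step 4: computation.* For fixed $t$, the expect in (1.2) is affine in each $P_j$. We may therefore replace each $\mathcal P_j$ by the given list. We may also replace $s(y)$ in the construction by a rational number in $[s(y),2s(y)]$, which changes only the constants.

All labels can be enumerated in time $Q^{CK}$ times a polynomial in $\log m$. Members of $\mathcal N$ have rational probabilities and are supported on a grid of $Q^C$ points. The required convolutions, including $c^{\oplus n}$, and the convex order tests take time $Q^C$. Compatibility is a linear feasibility problem for a joint distribution. By the proof of Lemma 2.1(i), condition (d) is decided by a convex quadratic program.

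At a leaf, fix a listed $P_j$, a label and $u$. The condition on $Y_j$ is checked directly. The unknowns are the finitely many values of $\phi_j$. All conditions on them are polyhedral, except the bound on $\int_{-\delta}^\delta\pi_{\phi_j}$. This quantity is the expected Huber loss of $\phi_j$, and its minimization is a convex quadratic program. Such programs are solvable in polynomial time [16], which proves (iii). ■

**Remark 3.1** Part (iii) allows the scheme of [12] to be applied one factor at a time. If each $\mathcal P_j$ is replaced by a set within Hausdorff–Kantorovich distance $\epsilon\sigma_j/m$, then $v(x)$ changes by at most $\epsilon(s(x)+s(y))$. A set defined by $l$ moment conditions on $N$ points is a polytope with at most $(N+l)^{l+1}$ vertices. For fixed $l$, these can be listed in polynomial time.

### 3.3 Stability of program (1.1)

Let $\mathcal F$ and $\vartheta$ be the feasible set and the optimal value of (1.1), and put $S:=s(y)+\max_{x\in X}s(x)$. Define $\mathcal F_\epsilon$ and $\vartheta_\epsilon$ in the same way for the constraint $v_\epsilon(x)\le\tau-\epsilon S$.

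**Theorem 3.2 (Stability of program (1.1))** *In the setting of Theorem 3.1, suppose that $y\in X$, $\tau>0$ and $\lambda:=2\epsilon S/\tau\le1$. Then*

$$(1-\lambda)\mathcal F+\lambda y\subset\mathcal F_\epsilon\subset\mathcal F,\qquad0\le\vartheta_\epsilon-\vartheta\le\lambda\big(f(y)-\vartheta\big).$$

**Proof.** The second inclusion follows from (3.8). For $x\in\mathcal F$, convexity and $v(y)=0$ give $v((1-\lambda)x+\lambda y)\le\tau-2\epsilon S$. Applying (3.8) again proves the first inclusion. The bound on optimal values follows from the convexity of $f$. ■

## 4 Lower bounds

We now show that the dependence on $\epsilon$ is essentially optimal, already for $y=0$. In that case the supremum over $t$ in (1.2) is attained at zero, so $v(x)=\sup_P\mathbb E_P(-x^T\xi)_+$.

The exponential time hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables or, equivalently, of clauses [15].

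**Theorem 4.1** *The following assertions hold with $y=0$ and with $\sigma_j^2$ equal to the largest variance in $\mathcal P_j$.*

*(i) For every sufficiently small $\epsilon$, there is an instance with $m\le\epsilon^{-1/2}$, in which each $\mathcal P_j$ is defined by finitely many moment conditions on a finite set, such that every linear formulation of a function satisfying (3.8) has size at least $\exp(\epsilon^{-1/2}/C)$.*

*(ii) Consider instances in which each $\mathcal P_j$ is the convex hull of at most seven rational distributions on a common set of at most $C$ points, all with the same mean and variance. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $v(x)$ within $\epsilon s(x)$ in time polynomial in $1/\epsilon$ and the input length. Under ETH, for any $\kappa<1/2$, none does so in time $\exp(O(\epsilon^{-\kappa}))$ times a polynomial in the input length.*

Part (i) matches Theorem 3.1(ii) up to logarithmic factors in the exponent. Its proof allows exponentially many moment conditions for one factor. Part (ii) shows that the obstruction remains for inputs of polynomial length.

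Both parts use one construction. Let $V^+$ take the values $0,2$ with probabilities $1/4,3/4$, and let $V^-$ take the values $1,3$ with probabilities $3/4,1/4$. These variables have the same mean and variance.

Take a directed graph without loops, with edges $e=1,\dots,k$. Fix $\lambda\in(0,1/2]$ and put $p:=\lambda/k$. A *configuration* $\omega$ assigns a sign to each of the $2k$ half-edges. Let $\mathrm{cut}(\omega)$ count the edges whose two signs differ.

Each vertex $j$ independently activates at most one of its half-edges, each with probability $p$. If none is active, then $\xi_j=0$. If a half-edge of $e$ with sign $\pm$ is active, then $\xi_j=4e+V^\pm$ when $j$ is the tail of $e$, and $\xi_j=-(4e+V^\pm)$ when $j$ is its head. Put $F(\omega):=\mathbb E(-\sum_j\xi_j)_+$. The mean and variance of $\xi_j$ do not depend on $\omega$, and

$$\sum_j\mathrm{Var}(\xi_j)\le2kp(4k+3)^2\le(7k)^2.\tag{4.15}$$

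**Lemma 4.1** *Let $F_0$ be the value of $F$ when all signs are $+$. Then*

$$\Big|F(\omega)-F_0-\tfrac3{16}p^2\,\mathrm{cut}(\omega)\Big|\le3p^2\lambda k.$$

**Proof.** Since the means are fixed, any change in $F$ is half the change in $\mathbb E|\sum_j\xi_j|$. Change one sign from $-$ to $+$, say at the tail $j$ of $e$; the case of a head is symmetric. Let $T:=\sum_{i\ne j}\xi_i$. For integer $r$, the difference $\mathbb E|r+V^+|-\mathbb E|r+V^-|$ equals $1/2$ at $r=-1$, equals $-1/2$ at $r=-2$, and vanishes otherwise. Hence $F$ changes by

$$\tfrac p4\big[\Pr(T=-4e-1)-\Pr(T=-4e-2)\big].$$

If exactly one vertex in $T$ is active, these values arise only from the other half of $e$. That half-edge is the only active one in $T$ with a probability in $[(1-2\lambda)p,\,p]$. Conditionally on this event, the bracket equals $3/4$ if the change cuts $e$, and $-3/4$ otherwise.

Now suppose that at least two vertices in $T$ are active. Let $q(r)$ be the probability that $T=r$ and at least one vertex in $T$ is active, so that $\sum_rq(r)\le2\lambda$. Each vertex is inactive with probability at least $1/2$. Omitting one vertex from $T$ therefore at most doubles $q(r)$. Each integer is a possible value of at most one half-edge. Summing over one of the active half-edges, we find that the probability of $T=r$ with at least two active vertices is at most $p\sum_u2q(r-u)\le4p\lambda$.

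Thus the change in $F$ differs from $\frac3{16}p^2$ times the change in the cut by at most $\frac p4(\frac32p\lambda+4p\lambda)\le\frac32p^2\lambda$. At most $2k$ sign changes lead from the all-plus configuration to $\omega$. ■

**Proof of Theorem 4.1.** Since expectations are affine in each $P_j$, taking convex hulls of the sets below does not change $v$.

Part (i). We use a counting argument in the spirit of Rothvoß [27]. Take a star with $k$ edges and $\lambda=1/256$. A greedy choice gives $\mathcal C\subset\{\pm\}^k$ with $|\mathcal C|\ge e^{k/8}$ and pairwise Hamming distances at least $k/4$. For nonempty $\mathcal A\subset\mathcal C$, let the ambiguity set of the center be the convex hull of its distributions with sign vectors in $\mathcal A$. This is a polytope, so it is defined by finitely many moment conditions. For each outer vertex introduce two factors with known distributions, one for each sign. Thus $m=2k+1$.

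For $b\in\mathcal C$, let $x(b)\in\{0,1\}^m$ select the center and, for each $e$, the outer factor with sign $-b_e$. The largest cut is $k$ if $b\in\mathcal A$, and at most $3k/4$ otherwise. Put $r_0:=F_0+\frac3{16}p^2\cdot\frac{7k}8$. By Lemma 4.1, $v(x(b))\ge r_0+\frac3{256}p^2k$ in the first case, and $v(x(b))\le r_0-\frac3{256}p^2k$ in the second.

Choose $k=\lfloor\epsilon^{-1/2}/C_3\rfloor$ with $C_3$ large. By (4.15), the error in (3.8) is smaller than this margin. Fixing $r=r_0$ in a formulation of size $N$ therefore gives a system $Dh\le d-Ax$ which is solvable at $x(b)$ exactly when $b\notin\mathcal A$.

We may assume that $D$ has $N$ columns. By Farkas' lemma and Cramer's rule, solvability is determined by the signs of the square minors of $[D,\ d-Ax(b)]$. As $b$ varies, these are at most $|\mathcal C|2^{2N+1}$ polynomials of degree at most $N$ in the $N(N+m+1)$ entries of $A,D,d$. By Warren's bound, $M\ge L$ real polynomials of degree at most $N$ in $L$ variables have at most $(8eNM/L)^L$ sign patterns [2]. Formulations of size at most $N$ can thus account for at most $\exp(C(N+k)^3)$ sets $\mathcal A$. There are $2^{|\mathcal C|}-1$ such sets, so one of them requires $N\ge e^{k/24}/C-k$.

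Part (ii). We use Dinur's PCP theorem [8] followed by the degree reduction in [24]. They provide constants $\gamma\in(0,1)$ and $\Delta$ and a polynomial time map from 3-SAT formulas of size $N$ to 3-SAT formulas of size $N(\log N)^{O(1)}$ in which each variable occurs at most $\Delta$ times. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\gamma$ of the new clauses.

Take the incidence graph of variables and clauses, with $k$ edges. At a variable, allow the two constant sign vectors. At a clause, allow the negatives of the at most seven assignments to its variables which satisfy it. The largest cut is $k$ in the satisfiable case and at most $(1-\gamma/3)k$ otherwise.

Choose a rational constant $\lambda\le\gamma/192$ and $x=(1,\dots,1)$. By Lemma 4.1, the ranges of $v(x)-F_0$ in the two cases are separated by at least $\gamma p^2k/32$. The number $F_0$ is computable in polynomial time by convolution. By (4.15), accuracy $\epsilon=1/(Ck^2)$ decides satisfiability. Both assertions follow, because $k^{2\kappa}=o(N)$ for $\kappa<1/2$. ■

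## References

[1] A. Alfonsi, J. Corbetta and B. Jourdain, Sampling of probability measures in the convex order by Wasserstein projection, *Ann. Inst. H. Poincaré Probab. Statist.*, 56: 1706-1729, 2020.

[2] N. Alon, Tools from higher algebra, in *Handbook of Combinatorics*, Elsevier, 1749-1783, 1995.

[3] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Math. Oper. Res.*, 26: 193-205, 2001. (An earlier use of a binary tree over the coordinates to approximate a convex constraint by a linear program.)

[4] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.*, 17: 393-398, 1976.

[5] C. Daskalakis and C. Papadimitriou, Sparse covers for sums of indicators, *Probab. Theory Related Fields*, 162: 679-705, 2015.

[6] D. Dentcheva and A. Ruszczyński, Optimization with stochastic dominance constraints, *SIAM J. Optim.*, 14: 548-566, 2003.

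[7] D. Dentcheva and A. Ruszczyński, Robust stochastic dominance and its application to risk-averse optimization, *Math. Program.*, 123: 85-100, 2010.

[8] I. Dinur, The PCP theorem by gap amplification, *J. ACM*, 54: Article 12, 2007.

[9] B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.*, 9: 586-596, 1981.

[10] M. L. Fredman, J. Komlós and E. Szemerédi, Storing a sparse table with O(1) worst case access time, *J. ACM*, 31: 538-544, 1984.

[11] P. Gopalan, N. Nisan and T. Roughgarden, Public projects, Boolean functions, and the borders of Border's theorem, arXiv:1504.07687, 2015.

[12] S. Guo, H. Xu and L. Zhang, Probability approximation schemes for stochastic programs with distributionally robust second-order dominance constraints, *Optim. Methods Softw.*, 32: 770-789, 2017.

[13] K. He, F. Sandomirskiy and O. Tamuz, Private private information, arXiv:2112.14356, 2021.

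[14] W. Hoeffding, The extrema of the expected value of a function of independent random variables, *Ann. Math. Statist.*, 26: 268-275, 1955.

[15] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.*, 63: 512-530, 2001.

[16] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.*, 20: 223-228, 1980.

[17] J. Li and W. Yuan, Stochastic combinatorial optimization via Poisson approximation, *Proc. 45th ACM Symposium on Theory of Computing*, 971-980, 2013.

[18] R. K. Martin, R. L. Rardin and B. A. Campbell, Polyhedral characterization of discrete dynamic programming, *Oper. Res.*, 38: 127-138, 1990.

[19] Y. Mei, J. Liu and Z. Chen, Distributionally robust second-order stochastic dominance constrained optimization with Wasserstein ball, *SIAM J. Optim.*, 32: 715-738, 2022.

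[20] A. Nemirovski and A. Shapiro, Convex approximations of chance constrained programs, *SIAM J. Optim.*, 17: 969-996, 2006.

[21] W. Ogryczak and A. Ruszczyński, Dual stochastic dominance and related mean-risk models, *SIAM J. Optim.*, 13: 60-78, 2002.

[22] H. Owhadi, C. Scovel, T. J. Sullivan, M. McKerns and M. Ortiz, Optimal uncertainty quantification, *SIAM Rev.*, 55: 271-345, 2013.

[23] G. Pagès and B. Wilbertz, Intrinsic stationarity for vector quantization: foundation of dual quantization, *SIAM J. Numer. Anal.*, 50: 747-780, 2012.

[24] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, *J. Comput. System Sci.*, 43: 425-440, 1991.

[25] C. Peng and E. Delage, Data-driven optimization with distributionally robust second order stochastic dominance constraints, *Oper. Res.*, 72: 1298-1316, 2024.

[26] K. Postek, A. Ben-Tal, D. den Hertog and B. Melenberg, Robust optimization with ambiguous stochastic constraints under mean and dispersion information, *Oper. Res.*, 66: 814-833, 2018.

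[27] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Math. Program.*, 142: 255-268, 2013.

[28] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.*, 36: 423-439, 1965.
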